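# On Estimating All Linear Functionals at Once in Nonparametric Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Y=X+\varepsilon$ be observed $n$ times, where the law of $\varepsilon$ is known and the density of $X$ vanishes outside $[-1,1]$ and lies in a Hölder ball of order $s$. We ask whether a single estimator $\hat f_n$, not required to be nonnegative, can make $T(\hat f_n)$ rate optimal for every bounded linear functional $T$. For errors with characteristic function $\exp(-|t|^\beta/\gamma)$, $0<\beta\le2$, this is possible if and only if $\beta\ge1$. For such errors, which include the normal and the Cauchy, we construct an estimator whose risk is within one constant factor of the minimax risk for all $T$ and all $n$. The construction also works over all distributions on $[-1,1]$. For $\beta<1$ the unavoidable factor in root mean square error is $(\log n)^{(1-\beta)/(4\beta)}$, up to a factor $(\log\log n)^{1/2}$. For errors with a positive density, regular tails and characteristic function of order $|t|^{-\beta}$, it is of exact order $n^{1/(8s+8\beta+2)}$.

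*KEY WORDS:* Deconvolution; Linear functionals; Plug-in estimators; Minimax risk; Stable errors; Normal mixtures; Bernstein widths.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent copies of
$$Y=X+\varepsilon, \tag{1.1}$$
where the error $\varepsilon$ is independent of $X$ and has a known law $\mu$ with characteristic function $\phi_\varepsilon$. An estimate of the density $f$ of $X$ is usually computed once and then used for many purposes: values, slopes, probabilities of sets, moments. We study how much accuracy is lost by not fitting a new estimator for each purpose.

Throughout, $X$ takes values in $I=[-1,1]$. Let $s=m+\alpha$, with $m\ge0$ an integer and $0<\alpha\le1$. For $f\in C^m(\mathbb R)$ put
$$[f]=\sup_{x\ne y}\frac{|f^{(m)}(x)-f^{(m)}(y)|}{|x-y|^\alpha},\qquad \mathcal C_s=\{f:\ f\text{ is a density},\ f=0\text{ off }I,\ [f]\le B\}. \tag{1.2}$$
We assume that some member of $\mathcal C_s$ has $[f]<B$. We also consider the class $\mathcal P$ of all distributions on $I$, which arises in empirical Bayes problems.

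By a *functional* we mean a linear functional $T$ that is bounded on the class. Examples on $\mathcal C_s$ are $f^{(l)}(x_0)$ for $l\le m$, and $P(X\in A)$ for any Borel set $A$. An *estimator* $\hat f$ takes values in the affine hull of the class, so it has total mass one but may take negative values. Put
$$r_n(T)=\inf_{\hat T}\sup_f\big(E_f(\hat T-T(f))^2\big)^{1/2},\qquad R_n(\hat f,T)=\sup_f\big(E_f(T(\hat f)-T(f))^2\big)^{1/2}.$$
The price of using one estimator for everything is
$$\Pi_n=\inf_{\hat f}\ \sup_T\ \frac{R_n(\hat f,T)}{r_n(T)}, \tag{1.3}$$
where $T$ ranges over the functionals that are not constant on the class.

The question comes from two observations of Fan (1988), who extended the optimal rates of Carroll and Hall (1988). First, one kernel estimator with one bandwidth is optimal for $f(x_0)$, for its derivatives and for their linear combinations. With supersmooth errors and a tail condition, the same bandwidth also serves for the distribution function. Second, in his Section 4, Fan looks for a measure of the difficulty of deconvolution that is free of $T$, and notes that there is none. We ask whether the optimal *estimator* can nevertheless be free of $T$.

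For one functional at a time, the minimax risk is given by a modulus of continuity (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). Butucea and Comte (2009) and Pensky (2017) treat wide families of functionals in (1.1), with estimators tuned to the functional.

Work on a common estimator is of two kinds. The first concerns selected families of functionals, most often ones estimable at rate $n^{-1/2}$. See Goldstein and Messer (1992) and Bickel and Ritov (2003) for direct observations, Söhl and Trabs (2012) for ordinary smooth errors, and Zhang and Volgushev (2026) for maximum likelihood at finitely supported mixing distributions. Bickel and Ritov also show that a globally rate optimal density estimator cannot be efficient for the means of all bounded functions. Related conflicts between loss functions appear in Cai, Low and Zhao (2007) and Han (2021).

The second kind is closest to our question. In Gaussian models whose parameter set is an *ellipsoid*, one regularized estimator yields the minimax linear estimator of every linear functional (Speckman, 1979; Li, 1982), and linear estimators are nearly minimax (Donoho, 1994). That argument needs the ellipsoid and does not apply to $\mathcal C_s$ or $\mathcal P$.

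We show that a sufficiently smooth error can take the place of the ellipsoid. Over $\mathcal C_s$ our results are as follows.

| Error | Price $\Pi_n$ |
|---|---|
| none | at least of order $n^{1/(8s+2)}$ |
| ordinary smooth of order $\beta$, under G1) and G2) below | of order $n^{1/(8s+8\beta+2)}$ |
| symmetric stable, $0<\beta<1$ | $(\log n)^{(1-\beta)/(4\beta)}$, up to $(\log\log n)^{1/2}$ |
| symmetric stable, $1\le\beta\le2$, or Student's $t$ | bounded |

The last line is the main result. It does not follow by estimating the law of $Y$ well and applying the modulus of continuity. That route loses the factor $\sqrt n\,a_n$, where $a_n^2$ is the $\chi^2$ risk, and this factor is unbounded because the class has regular submodels of every dimension.

Section 2 constructs the estimators and states the upper bounds. Section 3 gives the lower bounds, after a heuristic account of the threshold $\beta=1$. Section 4 contains comments, and Section 5 the proofs.

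## 2. Estimators and upper bounds

Let $E$ be the linear span of the differences of members of the class. We fix a centre $f_0$ as follows.

* For $\mathcal C_s$, the space $E$ consists of the functions $h$ that vanish off $I$ and have $\int h=0$ and $[h]<\infty$. We fix $f_0\in\mathcal C_s$ with $[f_0]<B$ and $f_0(x)\ge c(1-x^2)^s$ on $I$. It is obtained by mixing in a small amount of the density proportional to $(1-x^2)_+^s$.
* For $\mathcal P$, the space $E$ consists of the signed measures on $I$ of mass zero, $[h]$ denotes the total variation norm, and $f_0=(\delta_{-1}+\delta_1)/2$.

Let $\omega$ be the density of $f_0*\mu$, and define on $E$
$$\langle h,h'\rangle=\int\frac{(h*\mu)(h'*\mu)}{\omega},\qquad \|h\|^2=\langle h,h\rangle. \tag{2.1}$$
Thus $\|f-f_0\|^2$ is the $\chi^2$ distance between the corresponding laws of $Y$. Let $V\subset E$ have orthonormal basis $e_1,\dots,e_k$, and let $P$ be the orthogonal projection on $V$. Then
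$$Z=\sum_{j=1}^k\Big(\frac1n\sum_{i=1}^n\frac{(e_j*\mu)(Y_i)}{\omega(Y_i)}\Big)e_j \tag{2.2}$$
is an unbiased estimator of $P(f-f_0)$.

We choose the directions one at a time, each nearly as visible in the data as any that remains. Having chosen $e_1,\dots,e_{j-1}$, put
$$E_j=\{h\in E:\ h\perp e_1,\dots,e_{j-1}\},\qquad \rho_j=\sup\{\|h\|:\ h\in E_j,\ [h]\le1\}, \tag{2.3}$$
and pick $e_j\in E_j$ with $\|e_j\|=1$ and $[e_j]\le2/\rho_j$. Let $V$ be spanned by the $e_j$ with $\rho_j\ge n^{-1/2}$. The estimator is $\hat f_n=f_0+\hat h$, where $\hat h\in E$ reproduces the estimated coefficients and has nearly the least norm:
$$P\hat h=Z,\qquad [\hat h]\le2\inf\{[h']:\ h'\in E,\ Ph'=Z\}. \tag{2.4}$$

Besides normal errors, we treat those satisfying the following conditions.

E1) $\varepsilon$ has a density $g$ with $g(y)\asymp(1+|y|)^{-1-\nu}$ on $\mathbb R$, for some $\nu>0$.

E2) For some integer $\ell\ge(1+\nu)/2$ and some $\delta\in(0,1]$, $\phi_\varepsilon$ is of class $C^\ell$ on $(0,\infty)$ and
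$$(t-u)^j|\phi_\varepsilon^{(j)}(t)|\le Ce^{-3\delta(t-u)}|\phi_\varepsilon(u)|,\qquad 0\le u<t,\quad 0\le j\le\ell. \tag{2.5}$$

**Theorem 1.** Suppose that $\varepsilon$ is nondegenerate normal, or satisfies E1) and E2). Let the class be $\mathcal C_s$ or $\mathcal P$. There is a constant $C$, depending only on the class and on $\mu$, such that the estimator (2.4) satisfies
$$R_n(\hat f_n,T)\le C\,r_n(T)\qquad\text{for every functional }T\text{ and every }n\ge1.$$

**Remark 1.** Let $\phi_\varepsilon(t)=\exp(-|t|^\beta/\gamma)$ with $0<\beta<2$. Then E1) holds with $\nu=\beta$ (Zolotarev, 1986). If $\beta\ge1$, so does E2). Indeed, with $z=t^{\beta-1}(t-u)$ we have
$$t^\beta-u^\beta\ge z\ge t-u-1,\qquad (t-u)^j|\phi_\varepsilon^{(j)}(t)|\le C(1+z)^j\phi_\varepsilon(t).$$
Student's law with $\nu$ degrees of freedom also qualifies. Its characteristic function satisfies $\phi_\varepsilon(t)\asymp(1+t)^{(\nu-1)/2}e^{-\sqrt\nu\,t}$ and $|\phi_\varepsilon^{(j)}(t)|\le C_j(1+t^{-j})\phi_\varepsilon(t)$ for $t>0$.

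For the remaining stable laws we use a weighted ridge correction of a pilot estimator, described in Section 5.

**Theorem 2.** Let $\phi_\varepsilon(t)=\exp(-|t|^\beta/\gamma)$ with $0<\beta<1$. Over $\mathcal C_s$, for all large $n$,
$$\Pi_n\le C(\log n)^{\frac{1-\beta}{4\beta}}(\log\log n)^{1/2}.$$

For ordinary smooth errors we assume the following.

G1) $|\phi_\varepsilon(t)|\asymp(1+|t|)^{-\beta}$ on $\mathbb R$, with $\beta>0$.

G2) $\varepsilon$ has a positive density $g$ which is infinitely differentiable on $|y|>1$, with $|g^{(j)}|\le C_jg$ there for every $j$.

Examples are the double exponential law and, more generally, the difference of two independent copies of a gamma variable.

**Theorem 3.** Under G1) and G2), $\Pi_n\le Cn^{1/(8s+8\beta+2)}$ over $\mathcal C_s$.

**Remark 2.** The estimator of Theorem 3 is linear, with bandwidth $n^{-1/(2s+2\beta+1/2)}$. This is smaller than the bandwidth $n^{-1/(2s+2\beta+1)}$ that is optimal for $f(x_0)$.

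## 3. Lower bounds

We begin with a heuristic. Near a frequency $N$, the function $|\phi_\varepsilon|$ stays within a constant factor over a band of some width $w$. If $w$ is large, then $I$ has room for about $w$ wave packets with spectrum in this band. The Hölder condition allows their signs to be chosen freely, and each packet has the same signal-to-noise ratio, say $\tau<1$.

The coefficient of a single packet is best estimated by zero, and an unbiased estimator loses a factor $1/\tau$. For a signed sum of all the coefficients the noise averages out, and estimating by zero loses a factor $\tau\sqrt w$. A plug-in estimator must treat the sum as it treats the terms. At the frequency where $\tau=w^{-1/4}$, it therefore loses $w^{1/4}$.

For ordinary smooth errors $w\asymp N$. For stable errors $w\asymp N^{1-\beta}$, which grows exactly when $\beta<1$.

To state the results, put
$$\kappa_n=\begin{cases}(\log n)^{(1-\beta)/(4\beta)}&\text{if }\phi_\varepsilon(t)=\exp(-|t|^\beta/\gamma),\ 0<\beta<1,\\[2pt] n^{1/(8s+8\beta+2)}&\text{if G1) and G2) hold, or if }\varepsilon=0\text{ and }\beta=0.\end{cases} \tag{3.1}$$

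**Theorem 4.** In each case of (3.1), $\Pi_n\ge c\kappa_n$ over $\mathcal C_s$ for all large $n$.

The worst functional in (1.3) may change with $n$. The same loss also occurs for a fixed functional.

**Theorem 5.** In each case of (3.1), for every sequence of estimators $\hat f_n$ there is one functional $T$ on $\mathcal C_s$ such that
$$\limsup_{n\to\infty}\frac{R_n(\hat f_n,T)}{\kappa_n\,r_n(T)}>0.$$

**Corollary.** Let $\phi_\varepsilon(t)=\exp(-|t|^\beta/\gamma)$ with $0<\beta\le2$. There is a sequence of estimators with $R_n(\hat f_n,T)=O(r_n(T))$ for each functional $T$ on $\mathcal C_s$ if and only if $\beta\ge1$.

**Remark 3.** The proof of Theorem 4 uses only functionals $\int kf$ with $k$ a Schwartz function. It therefore also covers estimators that are not supported in $I$, such as the usual deconvolution kernel estimator.

## 4. Discussion

A smoother error makes the density harder to estimate. In the families treated here, it also makes the different functionals easier to reconcile. The price is governed by the number of directions whose signal-to-noise ratio is near one. For normal and Cauchy errors this number stays bounded, although the number of estimated coefficients tends to infinity. The threshold does not coincide with the usual division into smooth and supersmooth errors: it lies inside the supersmooth family.

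Three limitations should be noted.

* The bounded support is used to control all the laws of $Y$ by one weight $\omega$. We make no claim for Fan's class on the whole line.
* The estimator (2.4) can take negative values, and we do not study its computation.
* Theorems 2 and 4 differ by a factor $(\log\log n)^{1/2}$, which we have not removed.

Several devices in the proofs are borrowed. The selection (2.3) resembles the greedy algorithms of Binev et al. (2011), and (2.4) is an interpolatory algorithm in the sense of optimal recovery (Micchelli and Rivlin, 1977). The weights in the proof of Theorem 2 are in the spirit of Lewis (1978), and its pilot uses the median of means (Nemirovsky and Yudin, 1983). The proof of Theorem 4 averages over a hypercube a $\chi^2$ inequality of the kind used by Brown and Low (1996). Its wave packets are convolutions of uniform laws, as in Ingham (1934).

## 5. Proofs

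The letters $c,C$ denote positive constants depending only on the class and on $\mu$. We write $\phi_h(t)=\int e^{itx}h(x)\,dx$, with the obvious meaning for measures, and
$$\operatorname{rms}(U)=(E_fU^2)^{1/2},\qquad |||h|||=\max\{[h],\ \sqrt n\,\|h\|\}.$$

In all the cases considered, $\omega$ is bounded and
$$|h*\mu|\le C[h]\,\omega\quad(h\in E),\qquad f*\mu\le C\omega\quad(f\text{ in the class}). \tag{5.1}$$
For $\mathcal C_s$, Taylor's formula at $\pm1$ gives $|h|\le C[h]f_0$. For $\mathcal P$, the errors of Theorem 1 satisfy $g(y-x)\le C\omega(y)$ for $x\in I$. The second inequality follows from the first because $[f-f_0]\le C$.

Consequently $c\|h*\mu\|_2\le\|h\|\le C[h]$. Also $\|\cdot\|$ is a norm, since $\phi_h$ is entire and $\phi_\varepsilon\ne0$ near the origin.

If two laws of $Y$ are at distance $\chi^2=\int(dP_1-dP_0)^2/dP_0$, then the Cauchy–Schwarz inequality gives, for any statistic $U$ of the sample,
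$$|E_1U-E_0U|^2\le(e^{n\chi^2}-1)\operatorname{Var}_0U. \tag{5.2}$$

**Lemma 5.1.** For every functional $T$ and every $h\in E$, $\ |T(h)|\le Cr_n(T)\,|||h|||$.

**Proof.** Let $|||h|||=1$. In $\mathcal C_s$, take the pair $f_0$ and $f_0+ch$, which lie in the class for a small fixed $c\le1$. In $\mathcal P$, let the positive and negative parts $h_\pm$ have mass $a\le1/2$, and take the pair $(1-a)f_0+h_\pm$. In both cases $\chi^2\le2/n$. By (5.2), the values of $T$ on the pair differ by at most $(2+e)r_n(T)$. ∎

**Lemma 5.2.** In (2.2), put $\xi=Z-P(f-f_0)$. Then $\operatorname{rms}\langle\xi,v\rangle\le Cn^{-1/2}\|v\|$ for $v\in V$. For every linear map $S:V\to E$,
$$\operatorname{rms}\,T(S\xi)\le Cr_n(T)\sup_{v\in V,\ \|v\|\le1}\max\{n^{-1/2}[Sv],\ \|Sv\|\}.$$

**Proof.** The variable $(v*\mu)(Y)/\omega(Y)$ has mean $\langle v,f-f_0\rangle$. By (5.1), its second moment is at most $C\|v\|^2$. This proves the first claim. For the second, write $T(Sv)=\langle v,a\rangle$ with $a\in V$, and bound $\|a\|$ by Lemma 5.1. ∎

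The Bernstein widths of a subspace $V\subset E$ are
$$b_k(V)=\sup_{W\subset V,\ \dim W=k}\ \inf_{0\ne h\in W}\frac{\|h\|}{[h]},\qquad b_k=b_k(E).$$
The $b_k$ are positive and nonincreasing. We need their *relative* decay, uniformly in $k$. It comes from the fact that, after finitely many constraints, multiplication by a suitable polynomial makes a perturbation much more visible and only moderately rougher.

**Lemma 5.3.** Let $p$ be a polynomial and let $E'\subset E$ have codimension at most $J$. Suppose that for $h\in E'$,
$$ph\in E,\qquad [ph]\le\Lambda[h],\qquad \|h\|\le\eta\|ph\|+\zeta[h].$$
Then $b_{k+J}\le\eta\Lambda b_k+\zeta$ for all $k\ge1$.

**Proof.** Suppose that $\dim W=k+J$ and $\|h\|\ge b[h]$ on $W$, with $b>\zeta$. The space $W\cap E'$ has dimension at least $k$, and on it
$$\eta\|ph\|\ge(b-\zeta)[h]\ge(b-\zeta)[ph]/\Lambda.$$
So multiplication by $p$ is injective there, and its image shows that $b_k\ge(b-\zeta)/(\eta\Lambda)$. ∎

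Let $p_J$ be the Chebyshev polynomial of degree $J$. Markov's inequality $\sup_I|p'|\le(\deg p)^2\sup_I|p|$ and the Leibniz rule give
$$[p_Jh]\le CJ^{2m+2}[h]. \tag{5.3}$$
For $\mathcal P$ we have simply $[p_Jh]\le[h]$.

**Lemma 5.4.** Assume E1). Assume E2), except that (2.5) is required only for $t<N$, where $0<N\le\infty$. Let $J>\ell$, and let $h\in E$ annihilate all polynomials of degree at most $J$. Then $p_Jh\in E$ and
$$\|h\|\le\frac{C}{\delta\sinh J\delta}\,\|p_Jh\|+C[h]\sum_{j\le\ell}\|\phi_\varepsilon^{(j)}\|_{L^2(N,\infty)}.$$
Given the constant in (2.5), $C$ does not depend on $J$, $\delta$ or $N$.

**Proof.** Write $p=p_J$. Let $\Gamma$ be the ellipse $\{\cos(\theta+i\delta):\theta\in\mathbb R\}$, positively oriented. It surrounds $I$, and on it
$$|p(z)|\ge\sinh J\delta,\qquad |\operatorname{Im}z|\le2\delta,\qquad |z|\le2.$$
Put $G(v)=(2\pi)^{-1}\oint_\Gamma e^{ivz}p(z)^{-1}dz$. For $x\in I$,
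$$p(x)\int_0^tG(t-u)e^{iux}du=\frac1{2\pi i}\oint_\Gamma\frac{p(x)\,(e^{itz}-e^{itx})}{(z-x)\,p(z)}\,dz.$$
The term containing $e^{itx}$ vanishes, as is seen by enlarging the contour. Moreover
$$\frac{p(x)}{(z-x)p(z)}-\frac1{z-x}$$
is a polynomial in $x$ of degree less than $J$. Hence the right side equals $e^{itx}$ plus such a polynomial. Integrating against $h$ gives
$$\phi_h(t)=\int_0^tG(t-u)\,\phi_{ph}(u)\,du. \tag{5.4}$$

Enlarging the contour also shows that $G^{(i)}(0)=0$ for $i\le J-2$. Thus (5.4) may be differentiated $\ell$ times without boundary terms, and Taylor's formula gives
$$|G^{(i)}(v)|\le\frac{Cv^je^{2\delta v}}{\sinh J\delta},\qquad v\ge0,\quad i+j\le\ell.$$
With (2.5) we obtain, for $0<t<N$ and $i+j\le\ell$,
$$|\phi_h^{(i)}(t)\phi_\varepsilon^{(j)}(t)|\le\frac C{\sinh J\delta}\int_0^te^{-\delta(t-u)}|\phi_{ph}(u)\phi_\varepsilon(u)|\,du.$$
By Young's inequality and Parseval's identity, the $L^2(0,N)$ norm of the left side is at most $C\|ph\|/(\delta\sinh J\delta)$. For $t\ge N$ we use $|\phi_h^{(i)}|\le C[h]$. Negative $t$ are covered by conjugation.

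Finally, E1) gives $\omega(y)\ge c(1+y^2)^{-\ell}$, and therefore
$$\|h\|\le C\sum_{i\le\ell}\|(\phi_h\phi_\varepsilon)^{(i)}\|_2.$$
There is no singular contribution at $t=0$, because $\phi_h$ has a zero of order greater than $\ell$ there and $t^j\phi_\varepsilon^{(j)}(t)$ is bounded near $0$. The lemma follows. ∎

### Proof of Theorem 1

*Step 1: there is $J$ such that*
$$b_{k+J}\le b_k/2\qquad\text{for all }k\ge1. \tag{5.5}$$
Under E1) and E2), apply Lemma 5.4 with $N=\infty$. Then (5.3) and Lemma 5.3 give (5.5) as soon as $J^{2m+2}/\sinh J\delta$ is small enough.

Now let $g$ be a normal density with variance $\sigma^2$. We may assume that its mean is zero. Put
$$U_h(y)=\frac{(h*g)(y)}{g(y)}=\int e^{(2xy-x^2)/2\sigma^2}h(x)\,dx,\qquad W=\frac{g}{U_{f_0}}.$$
Then $\|h\|^2=\int U_h^2W$ and $\sigma^2U_h'=U_{xh}$. Since $|(\log U_{f_0})'|\le\sigma^{-2}$, we have $-\sigma^2W'\ge(A-1)W$ on $[A,\infty)$ for any $A>1$. If $U_h(A)=0$, integration by parts gives
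$$(A-1)\int_A^\infty U_h^2W\le-\sigma^2\int_A^\infty U_h^2W'=2\int_A^\infty U_hU_{xh}W.$$
The boundary term at infinity vanishes because $U_h$ grows at most exponentially. By the Cauchy–Schwarz inequality,
$$\int_A^\infty U_h^2W\le\frac4{(A-1)^2}\int_A^\infty U_{xh}^2W.$$
The same holds on $(-\infty,-A]$ if $U_h(-A)=0$.

On $[-A,A]$ the weight $W$ is bounded above and below. If $U_h$ vanishes on a grid of mesh $d$ in this interval, Poincaré's inequality on each cell gives
$$\int_{-A}^AU_h^2W\le C_Ad^2\int_{-A}^AU_{xh}^2W.$$

Given $\eta>0$, choose $A$ large and then $d$ small, and add the condition $\int xh=0$. We obtain a subspace of finite codimension on which $xh\in E$ and $\|h\|\le\eta\|xh\|$. Since $[xh]\le C[h]$, Lemma 5.3 with $p(x)=x$ and a small $\eta$ gives (5.5).

*Step 2: the numbers $\rho_k$ decrease geometrically.* They are positive and nonincreasing. Every $k$-dimensional subspace meets $E_k$ nontrivially, so $b_k\le\rho_k$.

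Put $\Sigma_k=\sum_{j\le k}\rho_j^{-2}$. On the span of $e_1,\dots,e_k$ we have $[v]\le2\Sigma_k^{1/2}\|v\|$, so $b_k^{-1}\le2\Sigma_k^{1/2}$. By (5.5), for $j\le k$,
$$\rho_j^{-1}\le b_j^{-1}\le2\cdot2^{-(k-j)/J}b_k^{-1}\le4\cdot2^{-(k-j)/J}\Sigma_k^{1/2}. \tag{5.6}$$
Hence there is $J'$, independent of $k$, such that the terms with $j\le k-J'$ make up at most half of $\Sigma_k$. It follows that $\Sigma_k\le2J'\rho_k^{-2}$. Inserting this in (5.6) shows that $\rho_k\to0$ and
$$\sum_{j\le k}\rho_j^{-1}\le C\rho_k^{-1}. \tag{5.7}$$

*Step 3: the risk.* Let $k=\dim V$, so that $\rho_{k+1}<n^{-1/2}$. By (5.7), $\sum_{j\le k}[e_j]\le C\sqrt n$, where the sum is empty if $k=0$. Lemma 5.2 therefore gives
$$\operatorname{rms}[\xi]\le\sum_{j\le k}[e_j]\operatorname{rms}\langle\xi,e_j\rangle\le C,\qquad \operatorname{rms}\,T(\xi)\le Cr_n(T).$$

Let $h=f-f_0$. The element $h+\xi$ competes in (2.4), so $[\hat h]\le2([h]+[\xi])$. Put $\Delta=\hat h-h-\xi$. Then $[\Delta]\le C(1+[\xi])$. Also $P\Delta=0$, so $\Delta\in E_{k+1}$ and
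$$\sqrt n\|\Delta\|\le\sqrt n\rho_{k+1}[\Delta]\le[\Delta].$$
By Lemma 5.1, $\operatorname{rms}\,T(\Delta)\le Cr_n(T)$. Since $T(\hat f_n)-T(f)=T(\xi)+T(\Delta)$, the bound follows.

It remains to note that (2.4) has a measurable solution. The infimum in (2.4) is a norm of $Z$. Take nearly minimal solutions for a fine finite net of its unit sphere. Their span is finite-dimensional and contains a solution for every $Z$, and in this span a minimizer can be selected measurably. ∎

### Proof of Theorem 2

Put $N=(4\gamma\log n)^{1/\beta}$ and $\delta=\beta N^{\beta-1}/(6\gamma)$. For $0\le u<t<N$, let $z=\beta t^{\beta-1}(t-u)/\gamma$. Then
$$\phi_\varepsilon(t)\le e^{-z}\phi_\varepsilon(u),\qquad (t-u)|\phi_\varepsilon'(t)|=z\phi_\varepsilon(t),\qquad z\ge6\delta(t-u).$$
So (2.5) holds for $t<N$ with $\ell=1$ and an absolute constant. By Lemma 5.4, if $h\in E$ annihilates the polynomials of degree at most $J$, where $J\ge2$, then
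$$\|h\|\le C(\delta\sinh J\delta)^{-1}\|p_Jh\|+Cn^{-2}[h]. \tag{5.8}$$

*Step 1: reduction to a polytope.* Let $L=\lceil N^2\rceil$, and divide $I$ into $K=\lceil L^{5/\alpha}\rceil$ equal cells. Let $V$ consist of the $v\in E$ for which $v^{(m)}$ is linear on each cell.

The supremum defining $[v]$ is attained at a pair of knots. Within one cell this is clear. For two different cells it follows from the convexity of $|v^{(m)}(x)-v^{(m)}(y)|-a|x-y|^\alpha$ on their product, for $a\ge0$. Hence there are $a_1,\dots,a_M\in V$ with
$$[v]=\max_{i\le M}|\langle a_i,v\rangle|\quad(v\in V),\qquad \dim V\le M=K(K+1)/2\le N^C.$$

We claim that there is a linear map $h\mapsto\tilde h$ from $E$ to $V$ with
$$[\tilde h]\le C[h],\qquad \|h-\tilde h\|\le Cn^{-2}[h]. \tag{5.9}$$
Let $q_0$ interpolate $h^{(m)}$ linearly at the knots. Its $\alpha$-Hölder constant is at most $[h]$, and $|h^{(m)}-q_0|\le CL^{-5}[h]$.

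Give the polynomials of degree at most $L+m$ the supremum norm on $I$. By Markov's inequality, such a polynomial $p$ of norm one has $|p|\ge1/2$ on an interval of length $cL^{-2}$. Hence some tent function $q$ on our grid, with slopes $\pm1$, has $\int pq\ge cL^{-4}$ after a change of sign if necessary.

By duality, every linear form of norm one on these polynomials is represented by a piecewise linear $q$ on the grid which vanishes at $\pm1$ and has Lipschitz constant at most $CL^4$. Using an Auerbach basis of the forms makes this choice linear, with constant $CL^5$.

We thus find $q_1$, linear in $h$ and with Lipschitz constant at most $C[h]$, such that $h^{(m)}-q_0-q_1$ annihilates the polynomials of degree at most $L+m$. Let $\tilde h$ be the $m$-fold integral of $q_0+q_1$ from $-1$. Then $\tilde h\in V$, $[\tilde h]\le C[h]$, and $h-\tilde h$ annihilates the polynomials of degree at most $L$. Since $L\delta\ge cN^{1+\beta}$, (5.8) and (5.3) with $J=L$ prove (5.9).

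By (5.9), arguing as in Lemma 5.3, $b_k\le Cb_k(V)+Cn^{-2}$. Now take $J=\lceil AN^{1-\beta}\log N\rceil$ with a large constant $A$. Then (5.8), (5.3) and Lemma 5.3 give $b_{k+J}\le M^{-3}b_k+Cn^{-2}$. Hence
$$b_{k+J}(V)\le CM^{-3}b_k(V)+Cn^{-2}.$$
For large $n$ it follows that
$$\sqrt n\,b_k(V)\in[M^{-1},M]\quad\text{for at most }J\text{ values of }k. \tag{5.10}$$

*Step 2: ridge weights.* Put $\lambda=(J/\log M)^{1/2}$, which exceeds $1$ for large $n$. For weights $c_i\ge1/M$, define operators on $V$ by
$$Qv=\frac1n\sum_ic_i\langle a_i,v\rangle a_i,\qquad S=(\mathrm{Id}+Q)^{-1}.$$
Choose the weights to minimize $\operatorname{tr}S+\lambda\sum_ic_i$. Since $\partial\operatorname{tr}S/\partial c_i=-\|Sa_i\|^2/n$,
$$\|Sa_i\|^2\le n\lambda,\quad\text{with equality if }c_i>1/M. \tag{5.11}$$
Let $\sigma_1\le\sigma_2\le\cdots$ be the eigenvalues of $Q$. By (5.11),
$$\sum_ic_i\le1+\frac{\operatorname{tr}(SQS)}\lambda=1+\frac1\lambda\sum_k\frac{\sigma_k}{(1+\sigma_k)^2}. \tag{5.12}$$

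In particular $\sum c_i\le M$, so $M^{-1}[v]^2\le n\langle Qv,v\rangle\le M[v]^2$. By the Courant–Fischer theorem, $n\,b_k(V)^2\sigma_k\in[M^{-1},M]$. Thus (5.10) allows at most $J$ eigenvalues in $[M^{-1},M]$. Each of the others contributes at most $1/M$ to the sum in (5.12). Therefore
$$\sum_ic_i\le1+(J+1)/\lambda. \tag{5.13}$$
We also have $\|Sv\|\le\|v\|$ and, by (5.11), $[Sv]\le\sqrt{n\lambda}\,\|v\|$.

*Step 3: the pilot.* Let $h=f-f_0$. The number $\langle a_i,SPh\rangle$ is the mean of $((Sa_i)*\mu)(Y)/\omega(Y)$, whose variance is at most $Cn\lambda$. Split the sample into $d$ blocks of size $\lfloor n/d\rfloor$, where $d$ is the least odd integer with $d\ge3$ and $2^d\ge M$. Let $z_i$ be the median of the block means. Chebyshev's inequality and a union bound give
$$P_f\Big(\max_i|z_i-\langle a_i,SPh\rangle|>Cx\sqrt{\lambda d}\Big)\le M(2/x)^d\le(4/x)^d.$$
So the root mean square of this maximum is at most $C\sqrt{\lambda\log M}$.

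Let $C_1$ bound $[\tilde h]$ over the class. Let $\hat v$ minimize $\max_i|z_i-\langle a_i,Sv\rangle|$ over $v\in V$ with $[v]\le C_1$. The element $\tilde h$ competes in this problem, and $[SP(h-\tilde h)]\le C\sqrt\lambda$ by (5.9). Hence $\Delta=\hat v-\tilde h$ satisfies
$$[\Delta]\le C,\qquad \operatorname{rms}[S\Delta]\le C\sqrt{\lambda\log M}.$$

*Step 4: the estimator.* Put $\hat f=f_0+\hat v+S(Z-\hat v)$, with $Z$ from (2.2). Then
$$\hat f-f=(\Delta-S\Delta)+S\xi+SP(h-\tilde h)-(h-\tilde h).$$
The last two terms have norm $|||\cdot|||$ at most $C\sqrt\lambda$. By Lemma 5.2, $\operatorname{rms}\,T(S\xi)\le C\sqrt\lambda\,r_n(T)$. Since $\sigma^2/(1+\sigma)^2\le\sigma$ for $\sigma\ge0$, (5.13) gives
$$n\|\Delta-S\Delta\|^2\le n\langle Q\Delta,\Delta\rangle\le[\Delta]^2\sum_ic_i\le C(1+J/\lambda).$$
Lemma 5.1 now yields
$$\Pi_n\le C\big(\sqrt{\lambda\log M}+\sqrt{J/\lambda}\big)\le C(J\log M)^{1/4}\le CN^{(1-\beta)/4}(\log N)^{1/2}.\qquad∎$$

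### Proof of Theorem 3

Put $\|h\|_{-\beta}^2=\int|\phi_h(t)|^2(1+t^2)^{-\beta}dt$. We first show that
$$\|h\|\asymp\|h\|_{-\beta}\qquad(h\in E). \tag{5.14}$$
By G1), $\|h*\mu\|_2\asymp\|h\|_{-\beta}$. The weight $\omega$ is bounded, and it is bounded below on $[-4,4]$. So only the contribution of $|y|>4$ needs an estimate.

Let $\chi$ be smooth, equal to $1$ on $I$ and supported in $[-2,2]$. By G2), for $|y|>4$ we have $\omega(y)\asymp g(y)$, and every derivative of $x\mapsto\chi(x)g(y-x)$ is $O(g(y))$. Sobolev duality gives $|(h*g)(y)|\le Cg(y)\|h\|_{-\beta}$, which proves (5.14).

Take smooth compactly supported $\chi_1,\chi_2$ with $\chi_1+\chi_2=1$ on $I$, where $\chi_1=0$ on $[1/2,\infty)$ and $\chi_2=0$ on $(-\infty,-1/2]$. Take a smooth kernel $K$ supported in $(0,1)$, with $\phi_K(t)=1+O(|t|^A)$ for some $A>s+\beta$. For $N\ge2$, let $K_N^\pm(x)=NK(\pm Nx)$ and
$$Sh=K_N^+*(\chi_1h)+K_N^-*(\chi_2h).$$
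This operator maps $E$ into $E$. It satisfies
$$[Sh]\le C[h],\qquad \|Sh\|\le C\|h\|,$$
because multiplication by $\chi_i$ and convolution with $K_N^\pm$ are bounded in the norms $[\cdot]$ and $\|\cdot\|_{-\beta}$. It also satisfies
$$[Sh]\le CN^{s+\beta+1/2}\|h\|,\qquad \|h-Sh\|\le CN^{-s-\beta}[h].$$

For the first of these, the Cauchy–Schwarz inequality on the Fourier side gives $\|(Sh)^{(j)}\|_\infty\le CN^{j+\beta+1/2}\|h\|_{-\beta}$, and we interpolate between $j=m$ and $j=m+1$. For the second, Parseval's identity applied to the increments of $(\chi_ih)^{(m)}$ gives
$$\int_{R\le|t|\le2R}|\phi_{\chi_ih}|^2\le CR^{-2s}[h]^2\qquad(R\ge1).$$
We combine this with $|1-\phi_K(\pm t/N)|\le C\min(1,|t/N|^A)$ and sum over dyadic $R$. The range $|t|\le1$ contributes $O(N^{-2A}[h]^2)$.

The class is totally bounded in $L^2$, hence in $\|\cdot\|$. So there is a finite-dimensional $V\subset E$ such that $\|h-Ph\|\le N^{-s-\beta-1/2}$ for all $h=f-f_0$ with $f\in\mathcal C_s$. Put $\hat f=f_0+SZ$. Then
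$$\hat f-f=S\xi-(h-Sh)-S(h-Ph).$$
Lemmas 5.1 and 5.2 give
$$\Pi_n\le C\big(1+n^{-1/2}N^{s+\beta+1/2}+n^{1/2}N^{-s-\beta}\big).$$
Take $N=2n^{1/(2s+2\beta+1/2)}$. ∎

### Proof of Theorem 4

Fix an integer $A\ge m+3$, large in terms of $\beta$ and, in the stable case, $\gamma$. Let $N$ be large, and define $w$ and $j_0$ as follows.

* In the stable case, $w=N^{1-\beta}$, and $j_0$ is the least integer with $2^{j_0}\ge N^\beta$.
* In the other cases, $w=N/(\pi k_0)$ with a large fixed integer $k_0$, and $j_0=0$.

Put $\tau=\sqrt n\,N^{-s}|\phi_\varepsilon(N)|\,w^{-1/2}$. By continuity, for large $n$ we can choose $N$ so that $\tau=w^{-1/4}$. In every case $w^{1/4}\asymp\kappa_n$.

*Step 1: wave packets.* Let $u$ be the density with
$$\phi_u(t)=\prod_{j=0}^{j_0}\Big(\frac{\sin(2^{-j}t)}{2^{-j}t}\Big)^{A2^j}.$$
It is even, has variance at most $A$, and is supported in $|x|\le A(j_0+1)$. It is the convolution of a fixed compactly supported $C^{m+1}$ density with a probability measure. Hence $\sum_{i\in\mathbb Z}|u^{(j)}(x-i)|\le C$ for $j\le m+1$.

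Let $M=\lfloor w/2\rfloor$, $x_i=i/w$, and
$$h_0(x)=N^{-s}u(wx)\sin Nx,\qquad h_i(x)=h_0(x-x_i),\quad 1\le i\le M.$$
For large $n$ these functions lie in $E$ and are supported in $[-3/4,3/4]$. For $\theta\in\{-1,1\}^M$, the derivatives of $\sum\theta_ih_i$ of order $j\le m+1$ are $O(N^{j-s})$, so $[\sum\theta_ih_i]\le C$. Thus, for a small fixed $c_1$,
$$f_\theta=f_0+c_1\sum_i\theta_ih_i\in\mathcal C_s,\qquad f_\theta\ge f_0/2.$$

We claim that
$$\sqrt n\,\|h_i\|\le C\tau. \tag{5.15}$$

Suppose first that $j_0=0$. Then $h_0(x)=N^{-s}H(Nx)$ for a fixed function $H$. Since $\phi_u$ has zeros of order $A$ at $\pm\pi k_0$, we have $|\phi_H(t)|\le C\min(|t|,|t|^{-1})^A$. Hence $\|h_i\|_{-\beta}\le CN^{-s-\beta-1/2}$. This gives (5.15), by (5.14) or, when $\varepsilon=0$, because $f_0\ge c$ on $[-3/4,3/4]$.

In the stable case $\omega(y)\ge c/(1+y^2)$, so
$$\|h_i\|\le C\|\phi_{h_0}\phi_\varepsilon\|_2+C\|(\phi_{h_0}\phi_\varepsilon)'\|_2.$$
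For $|t|\ge2$, at least $(A/4)\min(|t|,N^\beta)$ of the factors of $\phi_u(t)$ have modulus at most $1/2$. To see this, take the largest $j\le j_0$ with $2^{j+1}\le|t|$. The moduli of the derivatives of all the factors sum to at most $A(j_0+1)\le w$. For $A$ large, it follows that
$$|\phi_{h_0}(t)|+|\phi_{h_0}'(t)|\le\frac{CN^{-s}}w\exp\Big(-\Big(1+\frac1\gamma\Big)\frac{\min(|t-N|,N)}w\Big),\qquad t\ge0.$$
Also $\phi_\varepsilon(t)\le\phi_\varepsilon(N)e^{|t-N|/(\gamma w)}$, since $t^\beta\ge t/w$ for $t\le N$. Considering $t\le2N$ and $t>2N$ separately, we get
$$\big(|\phi_{h_0}(t)|+|\phi_{h_0}'(t)|\big)\phi_\varepsilon(t)\le\frac{CN^{-s}\phi_\varepsilon(N)}w\big(e^{-|t-N|/w}+\phi_\varepsilon(t)\big).$$
The same bound holds for $|\phi_{h_0}\phi_\varepsilon'|$. For $t\ge1$ use $|\phi_\varepsilon'|\le C\phi_\varepsilon$, and for $t<1$ use $\phi_{h_0}(0)=0$ and $t|\phi_\varepsilon'(t)|\le C$. Squaring and integrating proves (5.15).

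*Step 2: functionals.* Fix an even Schwartz function $v$ such that $\phi_v\ge0$, $\phi_v(0)>0$ and $\phi_v$ is supported in $[-1/2,1/2]$. Put
$$k_i(x)=w\,v(w(x-x_i))\sin N(x-x_i),\qquad T_i(f)=N^s\int k_if,\qquad T_\theta=\frac1M\sum_i\theta_iT_i.$$

On $[-1,1]$ we have $\phi_u(t)\ge(1-At^2/2)_+$, so $\int uv\ge c$. Integration by parts gives
$$T_i(h_i)=\int u(x)v(x)\sin^2(Nx/w)\,dx=\tfrac12\int uv+O(w/N)\ge c, \tag{5.16}$$
provided that $k_0$, or in the stable case $n$, is large enough.

We have $\|k_i\|_1\le C$, and the spectrum of $k_i$ lies in $||t|-N|\le w/2$. Convolving $f$ with a smooth flat-top kernel gives a function with spectrum in $|t|<N/2$ that is uniformly within $CN^{-s}$ of $f$. Since $k_i$ annihilates this function,
$$r_n(T_i)\le\sup_{f\in\mathcal C_s}|T_i(f)|\le C. \tag{5.17}$$

Let $k=\sum\theta_ik_i$. Then $\|k\|_2^2\le\|k\|_\infty\|k\|_1\le CwM$. Define $\psi$ by $\phi_\psi(t)=\phi_k(t)/\phi_\varepsilon(-t)$, so that $E_f\psi(Y)=\int kf$. On the spectrum of $k$ we have $|\phi_\varepsilon|\ge c|\phi_\varepsilon(N)|$, and the density of $Y$ is bounded. The sample mean of $N^s\psi/M$ therefore shows that
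$$r_n(T_\theta)\le\frac{CN^s\sqrt{wM}}{M\sqrt n\,|\phi_\varepsilon(N)|}=\frac C{\tau\sqrt M}\le Cw^{-1/4}. \tag{5.18}$$

*Step 3: averaging.* Let $\hat f$ be any estimator and write $R(T)=R_n(\hat f,T)$. We may assume that all the $R(T_i)$ are finite. If $\theta$ and $\theta'$ differ only in coordinate $i$, then by (5.15) the corresponding laws of $Y$ have $n\chi^2\le C\tau^2\le C$. By (5.2),
$$|E_\theta T_i(\hat f)-E_{\theta'}T_i(\hat f)|\le C\tau R(T_i).$$
Hence the average of $\theta_iE_\theta T_i(\hat f)$ over $\theta$ is at most $C\tau R(T_i)$. By (5.16), the average of $\theta_iT_i(f_\theta)$ is $c_1T_i(h_i)\ge c$. Averaging also over $i$, we find
$$\max_\theta R(T_\theta)\ge c-C\tau\max_iR(T_i).$$
So either $R(T_i)\ge cw^{1/4}$ for some $i$, or $R(T_\theta)\ge c$ for some $\theta$. Comparison with (5.17) and (5.18) completes the proof. ∎

### Proof of Theorem 5

Give the functionals the complete norm $\sup_{\mathcal C_s}|T|$. Then $r_n$ is a continuous seminorm. The function $R_n=R_n(\hat f_n,\cdot)$ is a seminorm, possibly infinite, and it is lower semicontinuous by Fatou's lemma.

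For each large $n$, the preceding proof gives a functional $T^{(n)}$ of norm at most $C$ and a number $\eta_n\in\{1,\kappa_n^{-1}\}$ with
$$r_n(T^{(n)})\le C\eta_n,\qquad R_n(T^{(n)})\ge c\kappa_n\eta_n.$$
Each fixed $T^{(n)}$ has an unbiased estimator of bounded variance from one observation, so $r_{n'}(T^{(n)})=O(n'^{-1/2})$ as $n'\to\infty$. On the other hand, $\sqrt n\,\eta_n\to\infty$.

Start with $U_0=0$. Given $U_{j-1}$ and $a_j>0$, choose $n_j>n_{j-1}$ so large that $r_{n_j}(U_{j-1})\le a_j\eta_{n_j}$. Put $U_j=U_{j-1}\pm a_jT^{(n_j)}$. By the triangle inequality, one of the two signs gives
$$R_{n_j}(U_j)\ge ca_j\kappa_{n_j}\eta_{n_j},\qquad r_{n_j}(U_j)\le(C+1)a_j\eta_{n_j}.$$
These inequalities persist, with $c/2$ and $C+2$, in a neighbourhood of $U_j$. Choose the later coefficients $a_{j+1},a_{j+2},\dots$ so small that the sequence converges and its limit lies in this neighbourhood. This is possible because the norms of the $T^{(n)}$ are uniformly bounded.

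The limit $T$ satisfies $R_{n_j}(T)\ge c'\kappa_{n_j}r_{n_j}(T)$ for every $j$, with a fixed $c'>0$. It is not constant on the class, since $R_{n_j}(T)>0$. ∎

The Corollary follows from Theorem 1, Remark 1 and Theorem 5.
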